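\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\ee}{\mathbf e}
\begin{document}

\title{\LARGE\bf Fixed-Time Controllers for Linear Systems: An Exact Condition
for Odd Order or Several Inputs, and Logarithmic Gains in General}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how regular and how small a static feedback can be if it stabilizes a controllable linear system in finite time with a continuous settling-time function. The feedback is to have size $O(\omega(|x|))$ and, on bounded sets, modulus of continuity $O(\omega)$, where $\omega$ satisfies mild monotonicity assumptions. We first treat systems of odd order and systems with at least two independent inputs. Such a stabilizer exists if and only if $1/\omega$ is integrable at zero, and its settling time can be given any prescribed global bound if and only if $1/\omega$ is also integrable at infinity. For the remaining systems, which have one input and even order, we settle the logarithmic scale: $\omega(r)\sim r|\log r|^p$ allows fixed-time stabilization exactly when $p>1$.
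\end{abstract}

\section{Introduction}
A finite-time stable (FTS) system reaches its equilibrium exactly, which no Lipschitz vector field can do. Every finite-time controller therefore gives up some regularity, and it is natural to ask how much. The author of \cite{haimo} characterized scalar FTS systems through the integral in Osgood's uniqueness criterion \cite{osgood}. A Lyapunov theory was developed in \cite{bb00}, where it is also shown that the settling time need not be continuous. Controllability functions \cite{korobov} and homogeneity \cite{bb05} yield finite-time stabilizers for controllable linear systems. The designs in \cite{polyakov,pep} achieve fixed-time stability, that is, a bounded settling time. More recently, \cite{weng} derived finite-time controllers from optimal control, and \cite{zimenko} studied milder controllers with hyperexponential convergence. The continuous finite-time laws in these works have power-type singularities at the origin, and the fixed-time laws grow like a power greater than one.

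The authors of \cite{garg} give a power-type sufficient condition for scalar systems. In their Theorem 7 they propose a recursive controller for single-input controllable systems of order $n$, with exponent $\alpha\in(\frac{n-1}{n},1)$ and gains that depend on the initial state. As a function of the state, that law is singular where $x_1$ equals its target value and $x_2\ne0$, and we do not use it. In this paper, one continuous feedback serves all initial states, and the fractional power is replaced by far weaker nonlinearities.

In \cite{abdel}, it is observed that $|\dot x|\le\omega(|x|)$ forces an arrival time of at least $\int_0^{|x|}dr/\omega(r)$. The bound is attained there by a radial field, which requires full actuation. The difficulty for a given plant is that, with one input, placing all poles at $-\lambda$ takes a gain of order $\lambda^n$. Scheduling such gains leads to $\omega(r)\sim r|\log r|^p$ only for $p>n$. We prove that $p>1$ suffices for every controllable system. If $n$ is odd or there are two independent inputs, we prove that convergence of the scalar integral is the exact condition, for $\omega$ with the monotonicity properties of Section \ref{sec:main}. To our knowledge, these results are new for underactuated systems.

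Several tools have known sources. The scaled coordinates come from \cite{korobov,pep}, and the domination of triangular terms by high gain from \cite{gho}. Non-real eigenvalues are used as in the theory of positive controls \cite{brammer}. Changing a linearization within a thin tube follows the idea of Franks' lemma \cite{franks}, and the indexing in Section \ref{sec:even1} is that of a Fenwick tree \cite{fenwick}.

Section \ref{sec:ov} recalls the definitions. Section \ref{sec:main} states the results and prepares three steering lemmas. Sections \ref{sec:odd} and \ref{sec:even} treat odd and even order, and Section \ref{sec:con} lists what remains to be done.

\section{Overview of Finite-Time Stability}\label{sec:ov}
Let $f:\R^n\to\R^n$ be continuous with $f(0)=0$. As in \cite{bb00}, the origin of $\dot x=f(x)$ is \emph{globally FTS} if solutions are unique in forward time, the origin is Lyapunov stable, and the solution from each $x$ first reaches the origin at a finite time $T(x)$.

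\begin{proposition}[{\cite[Prop.~2.4]{bb00}}]\label{prop:bb}
If the origin is globally FTS and $T$ is continuous at $0$, then $T$ is continuous on $\R^n$.
\end{proposition}

\subsection{Notations}
We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, $r_+=\max(r,0)$, and $J$ for an upper shift matrix. Positive constants $c,C$ may change from line to line, and never depend on the large parameters $\Lambda,\lambda,q$. Derivatives of Lipschitz functions are taken almost everywhere. Letters introduced inside a proof are local to it.

\section{New Conditions for Finite-Time Stabilization}\label{sec:main}
Consider the controllable system
\begin{equation}\label{plant}
\dot x=Ax+Bu,\qquad x\in\R^n.
\end{equation}
A \emph{gauge} is a continuous nondecreasing function $\omega$ on $[0,\infty)$, with $\omega(0)=0$, such that $L(r)=\omega(r)/r$ is positive, nonincreasing on $(0,1]$ and nondecreasing on $[1,\infty)$. Examples are $\max(r^\alpha,r)$ with $0<\alpha<1$, and
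\[\omega_p(r)=r\,(p+|\log r|)^p,\qquad p>0.\]
We call $u$ an \emph{$\omega$-feedback} if $|u(x)|\le C\omega(|x|)$ on $\R^n$, and each bounded set admits a constant $C'$ with $|u(x)-u(x')|\le C'\omega(|x-x'|)$ on it.

\begin{theorem}\label{thm1}
Let $n$ be odd or $\operatorname{rank}B\ge2$, and let $\omega$ be a gauge and $T_0>0$.
\begin{itemize}
\item[(a)] Some $\omega$-feedback makes the origin of \eqref{plant} globally FTS with continuous $T$ if and only if $\int_0^1dr/\omega(r)<\infty$.
\item[(b)] Some $\omega$-feedback does so with $T\le T_0$ on $\R^n$ if and only if $\int_0^\infty dr/\omega(r)<\infty$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm2}
For every controllable system \eqref{plant} and every $T_0>0$, some $\omega_p$-feedback makes the origin globally FTS with continuous $T\le T_0$ if and only if $p>1$.
\end{theorem}

The constants of the feedback may depend on $T_0$. Any other equilibrium, such as the target in \cite{garg}, is handled by translation.

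Necessity is the known argument. Since $r\le C\omega(r)$, the closed loop satisfies $|\dot x|\le C\omega(|x|)$, so $T(x)\ge c\int_0^{|x|}dr/\omega$. The rest of the paper proves sufficiency.

\subsection{Reductions}
The gauge $\hat\omega(r)=\min\{\sqrt r\,\omega(\sqrt r),\omega_2(r)\}$ inherits the integrability of $1/\omega$, and $\hat\omega(ar)\le C_a\omega(r)$ for each $a>0$. Working with $\hat\omega$, we may use any linear coordinates, add linear feedback, and assume in Theorem \ref{thm1} that
\begin{equation}\label{Lsmall}
L(r)\le(2+|\log r|)^2 .
\end{equation}

\begin{lemma}\label{lem:grad}
If $u$ is locally Lipschitz off the origin, $|u(x)|\le C\omega(|x|)$ and $|\nabla u(x)|\le CL(|x|)$, then $u$ is an $\omega$-feedback.
\end{lemma}
\begin{proof}
It suffices to take $r=|x-x'|\le1/3$. If $|x|\le2r$, then $|u(x)|+|u(x')|\le2C\omega(3r)\le6C\omega(r)$. Otherwise the segment $[x,x']$ avoids the ball of radius $r$, and on it $|\nabla u|\le C'L(r)$.
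\end{proof}

For $\dot x=u$ in dimension one, Theorem \ref{thm1} follows with $u=-C\sign(x)\int_{|x|/2}^{|x|}L(r)\,dr$. Indeed, the integral lies between $\omega(|x|/2)\log2$ and $\omega(|x|)\log2$, and its derivative in $|x|$ lies in $[0,L(|x|)]$.

For $n\ge2$, Heymann's lemma \cite{heymann} says that a linear feedback makes \eqref{plant} controllable from a single input direction. Except in Section \ref{sec:multi}, we therefore consider the chain $\dot x=Jx+bu$, where $b$ is the last basis vector.

\subsection{Scaled Coordinates}
Put $d=n-1$ and let $\ee$ be the last basis vector of $\R^d$. For odd $n$, let $A_0$ be the companion matrix (the shift with a modified last row) with eigenvalues $-1\pm j\sqrt{-1}$, $1\le j\le d/2$. For even $n$, let $A_0=J-I$. Define
\[F_0=\begin{bmatrix}A_0&\ee\\0&0\end{bmatrix},\quad F=F_0-\kappa I,\quad\kappa=M+|A_0|+3,\]
where $M\ge1$ is fixed in Lemma \ref{lem:route}, independently of $\kappa$. The pair $(F,b)$ is controllable, so there are an invertible $S$ and a row $K$ with $Sb=b$ and $SJS^{-1}+bK=F$.

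For $z=(\xi,y)\in\R^d\times\R$, write
\[\|z\|=\max(|\xi|,|y|),\quad s=-\log\|z\|,\quad\zeta=\xi/y,\]
and $\cC(\gamma)=\{y<0,\ |\zeta|<\gamma\}$. The \emph{direction} of $z$ is $z/\|z\|$. A \emph{shell} is a set $s_1\le s\le s_2$, and its \emph{width} is $s_2-s_1$.

Let $\lambda(s)\ge1$ have a piecewise linear logarithm with slopes in $[-\epsilon_0,\epsilon_0]$. Our controllers are
\begin{equation}\label{ctrl}
u=\lambda(s)\big(Kz+w(z)\big),\qquad z=SD_{\lambda(s)}x,
\end{equation}
with $D_\lambda=\diag(\lambda^{n-1},\dots,\lambda,1)$. Put $H=S\diag(n-1,\dots,0)S^{-1}$ and require $\epsilon_0\|H\|\le1/2$. For $x\neq0$, the function $s+\log\|SD_{\lambda(s)}x\|$ of $s$ then has slope in $[\frac12,\frac32]$. Hence \eqref{ctrl} defines a homeomorphism $x\mapsto z$, with $|\partial z/\partial x|\le C\lambda^{n-1}$ and $c\lambda^{1-n}\|z\|\le|x|\le C\|z\|$. It follows that
\begin{gather}
\dot z=\lambda(Fz+bw)+(\log\lambda)'\,\dot s\,Hz,\label{zdot}\\
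\frac{|u|}{|x|}+|\nabla u|\le C\lambda^n\Big(1+\frac{|w|}{\|z\|}+|\nabla w|\Big).\label{gain}
\end{gather}
Suppose $w\sign y\le M|y|$ wherever $|y|\ge|\xi|$. Under $Fz+bw$, the larger of $|\xi|$ and $|y|$ then decays at rate at least $2$. The last term of \eqref{zdot} changes $\dot s$ by at most $|\dot s|/2$, so
\begin{equation}\label{sdot}
\dot s\ge\lambda .
\end{equation}
Every law $w$ below has this property, except that of Lemma \ref{lem:gate}. On $\cC(1)$, with $\nu=w/|y|$, \eqref{zdot} reads
\begin{equation}\label{cone}
\dot s=\frac{\lambda(\kappa+\nu)}{1+E_1},\quad
\frac{d\zeta}{ds}=(1+E_1)\frac{A_0\zeta+\ee+\nu\zeta}{\kappa+\nu}+E_2,
\end{equation}
where $E_1,E_2$ are $(\log\lambda)'$ times fixed polynomials in $\zeta$.

Replacing $w(z)$ by $\rho w(z/\rho)$ shifts a construction in $s$ without changing its constants. To \emph{fade} one law into another means to interpolate linearly in $s$ across a shell of width one.

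\subsection{Three Steering Lemmas}
Let $\zeta_\infty=-A_0^{-1}\ee$ and $z_\infty=(\zeta_\infty,1)$, so that $F_0z_\infty=0$.

\begin{lemma}\label{lem:route}
The constant $M$ can be chosen so that the following holds for constant $\lambda$. For each direction $\theta$ there is a law $w=a(s)\|z\|$, on a shell of fixed width, that carries the direction of $z_\infty$ to $\theta$. The function $a$ is $C$-Lipschitz, vanishes at both ends, and satisfies $|a|\le M$.
\end{lemma}
\begin{proof}
A solution of $\dot P=F_0P+bv$ is a fixed invertible linear image of $(P_1,\dot P_1,\dots,P_1^{(n-1)})$, and the smooth function $P_1$ is arbitrary. Choose it on $[0,1]$ so that $P$ agrees near the two ends with the uncontrolled solutions through $z_\infty$ and $\theta$, and so that its zeros in $(0,1)$ are simple. Then $P\ne0$. A small perturbation serves all nearby $\theta$, so by compactness $\|P\|^{\pm1}$, $v$ and $\dot v$ are bounded uniformly in $\theta$.

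Let $M$ bound $|v|/\|P\|$. Along $z=e^{-\kappa t}P$ we have $1\le\dot s\le C$, so we may set $a(s)=v/\|P\|$. A preceding shell with $a=0$ makes the width independent of $\theta$.
\end{proof}

Let $Q>0$ solve $A_0^TQ+QA_0=-I$. Fix $R\ge1+|\zeta_\infty|$ so large that $(\zeta-\zeta_\infty)^TQ\zeta\ge0$ for $|\zeta|\ge R$. For odd $n$, Lemma \ref{lem:gate} imposes one more lower bound on $R$. Define
\[g(z)=(|\xi|-Ry)_+ .\]

\begin{lemma}\label{lem:funnel}
Given $0<\gamma\le1/4$, take $G_0$ large and $\epsilon_0$ small, and suppose $w\ge G_0g$ on $\cC(1)\setminus\cC(\gamma)$.
\begin{itemize}
\item[(i)] On that set, $d|\zeta|/ds\ge\gamma/2$.
\item[(ii)] Let also $\lambda$ be constant and $w=G_0g$ outside $\cC(1)$. After a width $W$, every solution that starts outside $\cC(\gamma)$ has direction within $Ce^{-cW}$ of that of $z_\infty$.
\end{itemize}
\end{lemma}
\begin{proof}
Since $\nu\ge G_0$, \eqref{cone} gives $d\zeta/ds=\zeta+O(\epsilon_0+1/G_0)$, which proves (i).

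For (ii), take $\lambda=1$. The solution leaves $\cC(1)$ within bounded width. On $|y|\le|\xi|$, the ratio $\chi=y/|\xi|$ obeys $\dot\chi\ge G_0(1-R\chi)_+-|A_0|-1$. Thus $y>0$ and $|\zeta|\le2R$ within bounded time. From then on
\[\dot\zeta=A_0(\zeta-\zeta_\infty)-G_0(|\zeta|-R)_+\zeta ,\]
so $(\zeta-\zeta_\infty)^TQ(\zeta-\zeta_\infty)$ decays exponentially, while $\dot s\le C$.
\end{proof}

The next lemma contracts all transverse directions at a rate proportional to the Lipschitz constant. A weak signal is loaded into the actuated coordinate, amplified by a brief instability, and then damped.

\begin{lemma}\label{lem:contr}
Let $p$ range over a compact set on which $Fp\notin\R b$, and put $\Gamma(t)=e^{Ft}p$. There are $\bar t,c,C$ with the following property. For large $\Lambda$ and $\Lambda^{-1/2}\le t_*\le\bar t$, there is a $C\Lambda$-Lipschitz $w$, with $|w|\le1/\Lambda$ and supported within $1/\Lambda$ of $\Gamma([t_*/4,3t_*/4])$, such that every solution of $\dot z=Fz+bw$ starting within $\Lambda^{-C}$ of $p$ passes within $e^{-c\Lambda t_*}$ of $\Gamma(t_*)$.
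\end{lemma}
\begin{proof}
\emph{A time-varying linear law.} Choose a bounded vector $v$ with $v^Tb=1$ and $v^TFp=0$. Put $m(t)=v^Te^{-Ft}b$, which lies in $[\frac12,2]$ for small $\bar t$, and $\tilde b=e^{-Ft}b/m$. For a solution of $\dot X=FX+bw$, write $e^{-Ft}X=\eta\tilde b+a$ with $a\in v^\perp$. Then
\[\dot\eta=mw,\qquad\dot a=\eta f(t),\qquad f=-d\tilde b/dt .\]
By controllability, $f,\dot f,\dots,f^{(n-2)}$ form a basis of $v^\perp$, uniformly in $p$. The free solution $X=\dot\Gamma$ has $\eta=0$ and $a=Fp$.

Divide $[t_*/4,3t_*/4]$ into $n$ windows $[t_j,t_j+l]$, $0\le j\le n-1$. Let $\chi$ be the tent function of height one on $[0,1/\Lambda]$. Choose a $\Lambda^2$-Lipschitz $\rho:[0,l]\to[-\Lambda,\Lambda]$ that vanishes on $[0,1/\Lambda]$ and at $l$, is first nonnegative with integral $(n^2+3)\log\Lambda$, and is then nonpositive with integral below $-3\Lambda l/4$. Let $\dot\pi=\rho\pi+\chi$ with $\pi(0)=0$. Then $\pi\ge0$, $\pi(l)\le e^{-\Lambda l/2}$, and $I=\int_0^l\pi\ge c\Lambda^{n^2+1}$. Put
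\[f_j=I^{-1}\int_0^lf(t_j+t)\pi(t)\,dt,\qquad1\le j\le n-1 .\]
The $k$th forward difference of $(f_j)$ is $l^k(f^{(k)}(0)+O(\bar t))$. Hence the $f_j$ form a basis of $v^\perp$ with determinant of size at least $cl^{n^2/2}$. Some coefficient of $Fp$ in this basis has size at least $c$, and we exchange the corresponding $f_j$ for $Fp$. Let $c_j$ be the dual vector of each retained $f_j$ in the new basis. Set $c_j=0$ for the exchanged index and for $j=0$. Then $|c_j|\le\Lambda^{n^2}$ and $c_j^TFp=0$.

Set $w=0$ outside the windows. On window $j$, in local time, set
\[mw=\rho\eta-\frac{\chi\,c_j^Ta}{I-\int_0^tc_j^Tf(t_j+t')\pi(t')\,dt'} ,\]
where the last term is zero off the support of $\chi$. On that support the denominator exceeds $I/2$, so the coefficient of $a$ is at most $1$. Thus $w=k(t)^TX$ with
\[|k|\le C\Lambda,\qquad|\dot k|\le C\Lambda^2,\qquad k^T\dot\Gamma=0 .\]
As $\int\rho_+=O(\log\Lambda)$, all forward transition matrices are bounded by $\Lambda^C$, and $|\eta|\le e^{-\Lambda l/2}|X(0)|$ after each window.

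If window $j$ starts from $(\eta,a)=(0,a_0)$, substitution shows that $\eta=-(c_j^Ta_0)\pi/I$. The window therefore ends with $a=a_0-(c_j^Ta_0)f_j$. The composition of these maps projects onto $\R Fp$. Hence $X(t_*)$ lies within $e^{-\Lambda l/3}|X(0)|$ of the line $\R\dot\Gamma(t_*)$.

\emph{A static law.} Let $\psi$ solve the adjoint of this closed loop, with $\psi(t_*)=\dot\Gamma(t_*)/|\dot\Gamma(t_*)|^2$. Then $\psi^T\dot\Gamma\equiv1$ and $|\psi|+|\dot\psi|\le\Lambda^C$. Take a tube around $\Gamma$ whose radius $r$ is a sufficiently negative power of $\Lambda$. For $|z-\Gamma(t)|\le r$ and $|\tau-t|\le\sqrt r$, the function $\tau\mapsto\psi(\tau)^T(z-\Gamma(\tau))$ has slope in $[-\frac32,-\frac12]$. It has a unique zero $\tau(z)$, with $|\tau(z)-t|\le\Lambda^Cr$ and $|\nabla\tau|\le\Lambda^C$.

Put $\tilde w=k(\tau)^T(z-\Gamma(\tau))$. Since $k^T\dot\Gamma=0$, we have $\nabla\tilde w=k+O(\Lambda^Cr)$, and $\tilde w$ vanishes on $\Gamma$. Multiplying by a cutoff that falls from $1$ to $0$ between the distances $r/2$ and $r$ gives a $C\Lambda$-Lipschitz $w$ with the required size and support.

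A point within a still smaller power of $\Lambda$ from $p$ has the form $\Gamma(\tau)+X$ with $\psi^TX=0$. The linear closed loop preserves this relation and keeps $|X|\le r/2$, so $\Gamma+X$ is an exact solution for the static law. Finally $X(t_*)\perp\dot\Gamma(t_*)$, which gives $|X(t_*)|\le e^{-c\Lambda t_*}$.
\end{proof}

\section{Systems of Odd Order}\label{sec:odd}
Let $n\ge3$ be odd. A solution that stays in $\cC(1)$ can decay at a rate comparable to the Lipschitz constant $\Lambda$, but this cone repels most solutions. We first give all solutions a slightly smaller rate after a bounded delay. We then arrange that each solution needs this slower mode at most twice.

\subsection{A Controller with Bounded Delay}
Put $\bar A=A_0-\kappa I$ and $\mu=\Lambda/\log^2\Lambda$, and consider
\begin{equation}\label{gate}
\begin{aligned}
\dot\xi&=\bar A\xi+\ee y,\\
\dot y&=\Lambda g(z)-\Lambda y_+\dist(\log y_+,h\Z)\\
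&\qquad-\beta\min\{y_+,(y-Y(\xi))_+/h\}.
\end{aligned}
\end{equation}
The second term of $\dot y$ is zero for $y\le0$. For $y>0$ it drives $y$ down to the next level $e^{kh}$. The third term lets $y$ pass that level only if $y>Y(\xi)$. Because $\beta$ may be tiny, $Y$ may be very steep.

\begin{lemma}\label{lem:gate}
There are constants $h\in(0,\frac14)$, $R$ and $C$ such that, for each large $\Lambda$, some $\beta>0$ and $Y\ge0$ make \eqref{gate} $C\Lambda$-Lipschitz, with $\|z\|$ nonincreasing and $\|z(C)\|\le e^{-\mu}\|z(0)\|$ along every solution.
\end{lemma}
\begin{proof}
The norm is nonincreasing because $|\xi|$ decreases where $|\xi|\ge|y|$, and $y\dot y\le0$ where $|y|\ge|\xi|$.

\emph{Step 1: a reference solution.} Let $y^*(r)=r$ for $r\ge1/\mu$ and $y^*(r)=e^{\mu r-1}/\mu$ for $r\le1/\mu$. Put
\[\xi^*(r)=-\int_0^\infty e^{-\bar At}\ee\,y^*(r-t)\,dt,\quad\rho=\max(r,1/\mu).\]
With $\dot r=-1$, the curve $z^*=(\xi^*,y^*)$ satisfies $\dot\xi=\bar A\xi+\ee y$ and $\dot y=-y/\rho$.

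For fixed $r>0$ and $\mu\to\infty$, the ratio $\xi^*/y^*$ tends to
\[\zeta^0(r)=-\frac1r\int_0^re^{-\bar At}\ee\,(r-t)\,dt .\]
For any vector $p\ne0$, the function $rp^T\zeta^0(r)$ is an affine function plus $e^{(1+\kappa)r}$ times a nonzero trigonometric polynomial of mean zero. This is where we use that $A_0$ has no real eigenvalue, and hence that $n$ is odd. So $\zeta^0$ lies in no half-space, and finitely many of its points contain the ball of radius $2$ in their convex hull. Let $T_*\ge1$ bound their parameters, and put $\bar T=T_*+2$.

For $r\le\bar T$ define $\eta_i=(z_i-z_i^*)/(y^*\rho^{n-i})$, $1\le i\le n$. Along the auxiliary system
\begin{equation}\label{aux}
\dot\xi=\bar A\xi+\ee(1+\delta)y,\quad\dot y=\frac{y^*}{\rho}(k^T\eta-1),\quad\dot r=-1,
\end{equation}
we find
\[\rho\dot\eta=(J+bk^T+N)\eta+\delta(1+\eta_n)(\ee,0),\]
where $N$ is lower triangular and bounded uniformly in $r$ and $\mu$. Scaling $\eta_i$ by $m^{-i}$ multiplies $J$ by $m$ and keeps $N$ bounded. For a large fixed $m$ we thus obtain a vector $k$ and a quadratic norm $|\cdot|_*$ with $\rho\frac{d}{dt}|\eta|_*\le-|\eta|_*$ when $\delta=0$.

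Choose $a>0$ so that $|\eta|_*\le2a$ implies $|k^T\eta|\le\frac12$ and $|\eta_i|\le\frac14$. Then $0\le-\dot y/y\le2\mu$ in \eqref{aux}. Choose $h$ so small that $\frac{d}{dt}|\eta|_*\le-a/(2\bar T)$ whenever $a\le|\eta|_*\le2a$ and $|\log(1+\delta)|\le6h$.

\emph{Step 2: nested convex cones.} For $0\le\tau\le\bar T$, let $\cK_\tau$ consist of the finite positive combinations of points that satisfy $|\eta|_*\le a(1+\tau/(2\bar T))$ for some $r\le\tau$. These convex cones lie in $\{y>0\}$ and increase with $\tau$. They have four properties, in which all indices are understood to lie in $[0,\bar T]$.
\begin{itemize}
\item[K1.] $\{y>0,|\xi|\le y\}\subset\cK_{T_*}$ and $\cK_{\bar T}\subset\{|\xi|\le R'y\}$, with $R'$ independent of $\mu$. We take $R\ge2R'$.
\item[K2.] If $(\xi,y)\in\cK_\tau$ and $|\xi'-\xi|\le c\sigma\mu^{-n}y$, then $(\xi',y)\in\cK_{\tau+\sigma}$.
\item[K3.] On $\cK_{1/\mu}$, $|\xi|\le Cy/\mu$ and $\frac12\le-\mu\xi_d/y\le2$.
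\item[K4.] Let $\dot\xi=\bar A\xi+\ee y(t)$ on $[0,\Delta]$ with $\Delta\le h/\Lambda$. If $(\xi(0),v_0)\in\cK_\tau$ and $|\log(y(t)/v_0)|\le4h$, then $(\xi(\Delta),v_1)\in\cK_{\tau-\Delta}$ for some $v_1\in[v_0e^{-2\mu\Delta},v_0]$.
\end{itemize}
K1 follows from the choice of $T_*$ and the bound $|\xi^*|\le Cy^*$. For K2, share $\xi'-\xi$ among the summands in proportion to their $y$-components. K3 follows from $\xi^*=-(\bar A+\mu I)^{-1}\ee y^*$ for $r\le1/\mu$.

For K4, let each generating point evolve by \eqref{aux} with the common value $1+\delta=y(t)/v(t)$, where $v$ is the last component of the combination. The first $d$ components of the combination then equal $\xi(t)$. Since $v_0e^{-2\mu t}\le v\le v_0$, we keep $|\log(1+\delta)|\le5h$, and the radii shrink as required.

\emph{Step 3: the function $Y$.} Put $\sigma=\Lambda^{-2}$, and let $r_0y$ be the displacement that K2 allows for the increment $\sigma/4$. For a unit vector $\xi$, let $\tau(\xi)\le T_*$ be the infimum of those $\tau$ for which some $(\xi,y)$ lies in $\cK_\tau$.

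There is $y(\xi)\le1/r_0$ with $(\xi,y(\xi))\in\cK_{\tau(\xi)+\sigma/2}$. Indeed, take $(\xi,y)\in\cK_{\tau(\xi)+\sigma/4}$; if $y>1/r_0$, use K2 to replace $\xi$ by $r_0y\xi$, and rescale. For unit vectors with $|\xi-\xi'|\le r_0/R'$, K1 and K2 give $|\tau(\xi)-\tau(\xi')|\le\sigma/4$ and $(\xi,y(\xi'))\in\cK_{\tau(\xi)+\sigma}$.

Average the values $y(\xi')$ with a Lipschitz partition of unity of this mesh, and extend by positive homogeneity. The resulting $Y$ is $\Lambda^{C_0}$-Lipschitz for a constant $C_0$. By convexity, if $v'>0$ lies between $v$ and $Y(\xi)$, then
\begin{equation}\label{sel}
(\xi,v)\in\cK_\tau\ \Longrightarrow\ (\xi,v')\in\cK_{\tau+\sigma}.
\end{equation}
With $\beta=\Lambda^{-C_0}$, system \eqref{gate} is $C\Lambda$-Lipschitz.

\emph{Step 4: entering the cones.} In $\cC(1)$ the norm decays at rate at least $\Lambda$. We may therefore assume that $y\ge-|\xi|$ at some time $t\le1$. As long as $y<\min(Y(\xi),|\xi|)$, the last term of \eqref{gate} vanishes. The ratio $y/|\xi|$ then grows at rate at least $\Lambda/4$ until it reaches $1/(2R)$. After that $y$ cannot pass below a level $e^{kh}$, while $|\xi|$ decays at rate at least $2$. So $y\ge\min(Y(\xi),|\xi|)$ within bounded time. By K1 and \eqref{sel}, the state is then in $\cK_{T_*+\sigma}$. Call this time $0$.

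\emph{Step 5: moving through the cones.} We argue as long as $|\xi|<Ry$, so that $g=0$. Put $\varphi=-\log y$ and $\psi=-\log Y(\xi)\in(-\infty,\infty]$. Then
\[\dot\varphi=\Lambda\dist(\varphi,h\Z)+\beta\theta,\qquad0\le\theta\le1,\]
where $\theta=0$ if $\varphi\ge\psi$ and $\theta=1$ if $\varphi\le\psi-2h$. Define
\[\hat\varphi=\bar\nu\int_0^\varphi\frac{dr}{\Lambda\dist(r,h\Z)+\beta},\]
with $\bar\nu$ chosen so that $\hat\varphi=\varphi$ on $h\Z$. Then $|\hat\varphi-\varphi|\le h$ and $\bar\nu\ge c\Lambda/\log\Lambda\ge2\mu$, and $\hat\varphi$ has slope $\bar\nu$ in time when $\theta=1$.

We compare $y$ with $v=e^{-\phi}$, where
\[\phi(t)=\max\Big\{\varphi(0),\ \max_{0\le t'\le t}\min\big(\hat\varphi(t')+3h,\psi(t')\big)\Big\}.\]
By \eqref{sel}, $(\xi,v)(0)\in\cK_{T_*+2\sigma}$. The function $v$ is continuous and has three properties.
\begin{itemize}
\item We have $\varphi-h\le\phi\le\varphi+4h$. The upper bound is immediate. For the lower one, let $l$ be the largest point of $h\Z$ strictly below $\varphi(t)$. If $l\ge\varphi(0)$, then $\theta>0$ at some earlier time with $\varphi\ge l$, since otherwise $\varphi$ could not pass $l$. At that time $\psi$ and $\hat\varphi$ are at least $l$. In either case $\phi(t)\ge l$.
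\item While $v<Y(\xi)$, $v$ is constant.
\item While $v>Y(\xi)$, we have $\phi=\hat\varphi+3h<\psi$. Hence $\theta=1$ and $\dot v=-\bar\nu v$.
\end{itemize}

Suppose $(\xi,v)(t_0)\in\cK_\tau$ with $1/(2\mu)\le\tau\le T_*+1$, and let $\Delta\le h/\Lambda$. On $[t_0,t_0+\Delta]$, $\varphi$ increases by at most $h$, so K4 applies from any starting time in this interval. Let $t'$ be the last time in it with $v=Y(\xi)$, or $t_0$ if there is none. By K4 and \eqref{sel}, $(\xi,v)(t')\in\cK_{\tau-(t'-t_0)+\sigma}$. Apply K4 from $t'$ to obtain $v_1$. By the last two properties, the final value of $v$ lies between $v_1$ and $Y(\xi)$. Therefore
\[(\xi,v)(t_0+\Delta)\in\cK_{\tau-\Delta+2\sigma}.\]
In particular $|\xi|\le R'e^hy<Ry$, so the argument never stops.

Each full step lowers $\tau$ by at least $h/(2\Lambda)$. After a bounded time, $(\xi,v)$ thus remains in $\cK_{1/\mu}$. There K3 gives $\dot\xi_d=(1+o(1))y\ge\mu|\xi_d|/4$ with $\xi_d<0$, and $\|z\|$ is comparable to $\mu|\xi_d|$. Five more units of time complete the proof.
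\end{proof}

\subsection{One Stage of the Controller}
Fix $\gamma\le1/4$ so small that $Fp\notin\R b$ for all nonzero $p$ in the closure of $\cC(2\gamma)$. This is possible because $Fb=(\ee,-\kappa)$. Take $G_0$ and $\epsilon_0$ from Lemma \ref{lem:funnel}.

\begin{lemma}\label{lem:stage}
Let $\Lambda$ be large, $\ell=\Lambda^{1-1/(2n)}$ and $\lambda_0\ge1$. Let $\lambda_-$ and $\lambda_+$ be within a factor $4$ of $\lambda_0\Lambda^{1/n}$. On some shell of width at least $\ell$, called a \emph{stage}, there is a controller \eqref{ctrl} with $\lambda=\lambda_-$ at the entrance, $\lambda=\lambda_+$ at the exit and $w=G_0g$ at both, such that:
\begin{itemize}
\item[(i)] $\dot s\ge0$, and $\lambda^n+|u|/|x|+|\nabla u|\le C\lambda_0^n\Lambda$;
\item[(ii)] every solution spends at most $C/\lambda_0$ in the stage;
\item[(iii)] a solution that exits in $\cC(1)$ has spent at most $C\ell/(\lambda_0\Lambda)$ in it;
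\item[(iv)] a solution that enters outside $\cC(\gamma)$ exits in $\cC(1)\setminus\cC(\gamma)$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $w_*$ be the law for which $Fz+bw_*$ is the field \eqref{gate}. On $\cC(1)$ it equals $\Lambda g-\kappa|y|\ge\Lambda g/2$. The stage has five parts, in order of increasing $s$.
\begin{itemize}
\item[S1.] Here $\lambda=\lambda_-$. Use $G_0g$ over a width $C_1\log\Lambda$, fade to $0$, apply a law from Lemma \ref{lem:route}, and fade back to $G_0g$.
\item[S2.] Let $\log\lambda$ fall at rate $\epsilon_0$ until $\lambda=\lambda_0$, with $w=Gg$ and $G=G_0\lambda_-/\lambda$. Then let $G$ fall to $0$ at rate $\Lambda$. Keep $\lambda=\lambda_0$ until S5.
\item[S3.] Over a width $C_2\ell/\Lambda$, apply a law from Lemma \ref{lem:contr}.
\item[S4.] Fade from $0$ to $w_*$. Keep $w_*$ on a core of width in $[\ell,\ell+1]$ whose ends lie midway between points of $h\Z$. Then fade to $G_0(\lambda_+/\lambda_0)g$.
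\item[S5.] Let $\log\lambda$ rise at rate $\epsilon_0$ until $\lambda=\lambda_+$, with $w=G_0(\lambda_+/\lambda)g$.
\end{itemize}
The bound in (i) follows from \eqref{gain}.

In the fades of S4, let $\chi$ be the weight of $w_*$. On $y\ge|\xi|$,
\[\dot s/\lambda_0\ge(1-\chi)\kappa+\chi\Lambda\dist(s,h\Z)\ge c ,\]
by the position of the ends of the core. Everywhere else outside the core, \eqref{sdot} holds. The integral of $1/\lambda$ over these parts is at most $C/\lambda_0$. Since $\ell+1<\mu$, Lemma \ref{lem:gate} covers the core. This proves (i) and (ii).

For (iii), follow the solution backward. By Lemma \ref{lem:funnel}(i), it reaches $|\zeta|\le\gamma$ within S5 and keeps this bound while $w\ge G_0g$. Outside S1, that inequality fails only in S3 and in two adjacent layers of width $O(1/\Lambda)$. There $d\zeta/ds$ is bounded and the total width is $o(1)$. So the solution lies in $\cC(2\gamma)$ throughout S2--S4.

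By \eqref{sdot} and \eqref{cone}, in units of $1/\lambda_0$, it spends $O(\ell/\Lambda)$ in S3 and in the core, and $O(\Lambda^{-1/n}\log\Lambda)$ in all other parts. As $\ell/\Lambda=\Lambda^{-1/(2n)}$, this proves (iii).

It remains to choose the laws in S1 and S3. Take an exit point with $y<0$ and $|\zeta|=1/2$, and follow it backward with $w=0$ in S3. Apply Lemma \ref{lem:contr} to its arc in S3, which lasts $t_*=C_2\ell/(\kappa\Lambda)$. Continue backward to the end of the shell reserved for Lemma \ref{lem:route}, and take its direction there as $\theta$.

On $\cC(1)$ in S2, S4 and S5, we have $|\nabla_\zeta\nu|\le C(\kappa+\nu)$, so $d\zeta/ds$ in \eqref{cone} is $C$-Lipschitz in $\zeta$. Errors in direction therefore grow by at most $\Lambda^C$ between the first fade and S3, and by at most $e^{C\ell}$ after S3. These constants do not depend on $C_1$ or $C_2$. For large $C_1$, Lemma \ref{lem:funnel}(ii) brings every solution that enters outside $\cC(\gamma)$ within the reach of Lemma \ref{lem:contr}. For large $C_2$, its final error is at most $e^{(C-cC_2)\ell}=o(1)$. This proves (iv).
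\end{proof}

We can now prove Theorem \ref{thm1} for odd $n$.

\begin{proof}
For $s\ge0$, let $\mathcal L(s)=L(e^{-s/2})$ in case (a), and $\mathcal L(s)=\min\{L(e^{-s/2}),L(e^{s/2})\}$ in case (b). Then $1/\mathcal L$ is nonincreasing and integrable. If $a_j\to\infty$ fast enough, the formula
\[\frac1{\mathcal M(s)}=\sum_j\frac1{\mathcal L(\max(s,a_j))}\]
defines a nondecreasing $\mathcal M=o(\mathcal L)$ with $1/\mathcal M$ integrable. Multiply $\mathcal M$ by a constant so that $\Lambda_0=\mathcal M(0)$ is large. With $s_0=0$ and $\ell_k=\Lambda_k^{1-1/(2n)}$, define
\[s_{k+1}=s_k+\ell_k,\qquad\Lambda_{k+1}=\min\{2\Lambda_k,\mathcal M(s_{k+1})\}.\]
Then $\sum_k\ell_k/\Lambda_k<\infty$. Indeed, the indices at which $\Lambda_k$ doubles are dominated by a geometric series, and for the others $\ell_k/\Lambda_k\le2\int_{s_k}^{s_{k+1}}ds/\mathcal M$.

Starting from any $\alpha_0\ge1$, choose a nondecreasing sequence $\alpha_k\to\infty$ with $\alpha_{k+1}\le2\alpha_k$ and $\alpha_k^n\Lambda_k=O(\mathcal L(s_k))$. Fill $s\ge0$ with stages $k=0,1,\dots$, using Lemma \ref{lem:stage} with $(\lambda_0,\Lambda)=(\alpha_k,\Lambda_k)$. On the boundary of stage $k$ nearer to $s=0$, take $\lambda=\alpha_k\Lambda_k^{1/n}$. In case (b), fill $s\le0$ with a second such family, numbered outward. In case (a), keep $\lambda$ constant and $w=G_0g$ on $s\le0$.

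On stage $k$ we have $|s|\ge s_k$, so the quantities in (i) are $O(\mathcal L(|s|))$. By \eqref{Lsmall}, $\log|x|=-s+O(\log(2+|s|))$. Hence $\mathcal L(|s|)\le L(|x|)$ on the stages with large $|s|$, and Lemma \ref{lem:grad} shows that $u$ is an $\omega$-feedback. Since $\|z\|$ is nonincreasing and $u$ is locally Lipschitz off the origin, the origin is stable and solutions are unique in forward time.

If a solution exits some stage outside $\cC(1)$, then by (iv) and induction it exits every later stage inside $\cC(1)$. So (iii) applies to all the stages it crosses completely, with at most one exception. We use (ii) for that exception and for the initial stage. For $x$ in stage $k$ of $s\ge0$, this gives
\[T(x)\le\frac{C}{\alpha_k}\Big(2+\sum_j\frac{\ell_j}{\Lambda_j}\Big).\]
Thus $T(x)\to0$ as $x\to0$. In case (a), \eqref{sdot} brings every solution to $s=0$ in finite time. In case (b), the same count gives $T\le C/\alpha_0$ on $\R^n$, with $C$ independent of $\alpha_0$, and we take $\alpha_0$ large. Proposition \ref{prop:bb} completes the proof.
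\end{proof}

\section{Systems of Even Order}\label{sec:even}
\subsection{Multi-Input Case}\label{sec:multi}
We complete the proof of Theorem \ref{thm1}.

\begin{proof}
Let $n$ be even and $\operatorname{rank}B\ge2$. By \cite{brunovsky}, linear changes of variables and linear feedback turn \eqref{plant} into at least two integrator chains. After joining chains by linear feedback, there are exactly two: $(x_1,\dots,x_k)$ with input $u_1$, and $(x'_1,\dots,x'_{n-k})$ with input $u_2$. Put
\[\sigma=x_k-x_1',\qquad\bar x=(x_1,\dots,x_{k-1},x'_1,\dots,x'_{n-k}).\]
Then $\bar x$ is a chain of odd order $n-1$ with input $u_2$, with $\sigma$ added to $\dot x_{k-1}$ if $k>1$. Let $u_2(\bar x)$ be the feedback already constructed. Let $u_1$ be $\dot x_1'$, which is a state or $u_2$, plus the scalar law of Section \ref{sec:main} applied to $\sigma$. This is an $\omega$-feedback. The variable $\sigma$ vanishes at a time $t_1$ that tends to $0$ with $\sigma(0)$ and, in case (b), is at most $T_0/2$.

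For $k=1$ the two systems are decoupled, so let $k>1$. The norm $\|z\|$ associated with $\bar x$ satisfies $\frac{d}{dt}\|z\|\le C(1+\log^2\|z\|)|\sigma|$, so there is no escape before $t_1$. After $t_1$ the chain is unperturbed, and in case (b) we let it settle within $T_0/2$. As the initial state tends to $0$, so do $t_1$ and the whole solution on $[0,t_1]$. This gives stability and continuity of $T$ at $0$.

Uniqueness needs checking only where $\bar x=0$ and $\sigma\ne0$. Two solutions from such a point have the same nonzero initial velocity $\dot{\bar x}$. By \eqref{Lsmall}, the Lipschitz constant on the segment between them is $O(\log^2t)$. This is integrable, so Gronwall's inequality shows that they coincide.
\end{proof}

\subsection{Single-Input Case}\label{sec:even1}
Lemma \ref{lem:gate} is not available here. We use instead a hierarchy of fast \emph{lanes} inside $\cC(\gamma)$, arranged so that no solution changes lanes often.

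\begin{lemma}\label{lem:lanes}
Let $n$ be even, fix an integer $N\ge1$, and take $\lambda=1$. For each large integer $q$ there is a law $w$ on a shell of width $q^{N+1}$, satisfying \eqref{sdot} and $|w|/\|z\|+|\nabla w|\le Cq^{N+3}$, under which every solution crosses the shell in time at most $Cq^2$.
\end{lemma}
\begin{proof}
\emph{Step 1: the law.} On $\cC(1)$ write $w=(1+\beta)|y|$, $\tau=-\zeta_d$ and $\varphi=s+(\kappa+1)\tau$. Then $\dot\zeta=J\zeta+\ee+\beta\zeta$, $\dot s=\kappa+1+\beta$, and
\begin{equation}\label{planar}
\dot\tau=-1+\beta\tau,\qquad\dot\varphi=\beta\,\big(1+(\kappa+1)\tau\big).
\end{equation}

In the proof of Lemma \ref{lem:route}, $e^tP$ is now the vector of derivatives of $\pi=e^tP_1$. Choose $\pi>0$ on $[0,1)$, equal to $e^t$ near $0$ and to $(1-t)^{n-1}/(n-1)!$ near $1$, and include this route in the choice of $M$. It leads from $z_\infty$ to the direction $-b$, meets that direction only at $t=1$, and has $\beta=0$ on its polynomial part. Choose $\gamma\le1/(8\kappa+8)$ so that only this part meets the closure of $\cC(2\gamma)$. Take $G_0$ from Lemma \ref{lem:funnel}.

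For $0\le i<q^N$, \emph{block} $i$ is the shell $|s-iq|\le q/2$. Its \emph{level} $j=j(i)$ is the largest $j\le N$ such that $q^j$ divides $i$. Put $i^+=i+q^j$, $c_j=32^{-j}q^{-N}$ and $\Lambda=q^{N+1}$. In the $(\varphi,\tau)$-plane, let $Z$ be the union over $i$ of the following segments of level $j(i)$:
\begin{itemize}
\item the \emph{ramp} $\{iq\}\times[c_j,1]$;
\item the \emph{plates} $\{k\}\times[c_j,3c_j]$, for integers $iq<k\le(i^+-\frac34)q$.
\end{itemize}
On $\cC(2\gamma)$ define $w_{\rm in}=(1+\beta)|y|$ by
\[\beta=\Lambda\min\{1,\dist((\varphi,\tau),Z)\}+\Lambda\big(|\zeta|-2|\tau|-\tfrac\gamma2\big)_+ .\]

Let $w_{\rm out}=G_0g$, except within a bounded width of each $s=iq$. There we fade to $0$ and apply Lemma \ref{lem:contr} along the ray of $z_\infty$, with duration $\bar t$ and gain $q^{N+3}$. We then apply the above route, slightly perturbed in Step 4, and fade back to $G_0g$. Finally, interpolate linearly in $|\zeta|$ so that $w=w_{\rm in}$ on $\cC(\gamma)$ and $w=w_{\rm out}$ outside $\cC(2\gamma)$. The stated bounds on $w$ hold.

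Considering $|\tau|\le\gamma/8$ and $|\tau|>\gamma/8$ separately gives
\begin{equation}\label{out}
\beta\ge\Lambda\gamma/16\quad\text{for }|\zeta|\ge\gamma,
\end{equation}
unless $\tau>\gamma/8$ and $(\varphi,\tau)$ is within distance $1$ of a ramp. So $\cC(\gamma)$ can be entered only at such exceptional points.

\emph{Step 2: planar estimates.} Consider \eqref{planar} on a time interval $I$ on which $|\tau|\le\gamma$ and $\beta\ge\Lambda\min\{1,\dist(\cdot,Z)\}$. Write $\mathcal B=\int_I\beta$.

If the distance to $Z$ stays at least $c_N/8$, then $\dot\varphi\ge\frac34\Lambda\max\{\dist(\varphi,\Z),c_N/8\}$. Since $\varphi$ increases by at most $\frac54\mathcal B$, we get
\begin{equation}\label{P1}
|I|\le C\Lambda^{-1}(\log q)(1+\mathcal B).
\end{equation}
If moreover $\tau\ge c_N/4$, then $\int_Idt/\tau=o(1)(1+\mathcal B)$. Hence
\begin{equation}\label{P2}
\log(\tau_{\rm end}/\tau_{\rm start})\ge(\mathcal B-1)/2 .
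\end{equation}
If we assume only $\tau\le3c_0$, then
\begin{equation}\label{P3}
|I|\le Cq^{-N}(1+\mathcal B).
\end{equation}
To see this, split $I$ into pieces with $\int\beta\le1$. On each piece, $\tau\exp(-\int\beta)$ decreases at rate at least $1/e$. After time $4ec_0$ we have $\tau\le-c_0$, and \eqref{P1} applies.

The band $c_j/4\le\tau\le c_j/2$ is at distance at least $c_j/8$ from all plates and from all ramps of level at most $j$. By \eqref{P2}, it cannot be crossed downward away from ramps of higher level.

\emph{Step 3: leaving the cone.} Call a solution \emph{late} in block $i$ if, somewhere in that block, it is outside $\cC(\gamma)$ or has $\tau\ge c_j/2$, where $j=j(i)$. We claim that it is then outside $\cC(\gamma)$ at $s=(i^+-\frac12)q$, the entrance of block $i^+$.

The blocks $i,\dots,i^+-1$ have level at most $j$. By \eqref{out} and the band property, the solution afterwards has $\tau>c_j/4$ whenever it is in $\cC(\gamma)$ in these blocks. The last eighth of block $i^+-1$ is far from all ramps and from all plates of level at most $j$, so \eqref{P1} and \eqref{P2} apply there. Since $\tau<\gamma$, they show that the solution leaves $\cC(\gamma)$ within a width $O(\log q)$. By \eqref{out} it does not return in that eighth, which proves the claim.

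\emph{Step 4: the lane of block $i$.} Solve \eqref{planar} with $\beta=\Lambda\min\{1,\dist(\cdot,Z)\}$ from $(iq,c_j)$, until the time $t_f$ when $\varphi$ reaches the last plate of index $i$. The band property gives $\tau>c_j/4$.

While $\varphi$ increases by one, $\tau$ grows by a factor of at most $e<3$. Each plate is an orbit segment, so by uniqueness it can be entered only through its upper end. By induction, $\tau\le c_j$ at each integer $\varphi$, and $\tau<3c_j$ throughout. By \eqref{P3}, $t_f\le Cq$.

Put $\zeta_d=-\tau$ and, for $k<d$,
\[\zeta_k(t)=-\int_t^{t_f}e^{-\int_t^r\beta}\,\zeta_{k+1}(r)\,dr .\]
Equation \eqref{planar} gives $\int_t^{t_f}e^{-\int_t^r\beta}dr\le\tau(t)$, so $|\zeta|=O(q^{-N})$. The second term of $\beta$ therefore vanishes, and we have a solution of the full system. This is the lane.

Continued backward with $\beta=0$, the lane stays on the ramp and satisfies $|\zeta|\le2\tau+o(1)$ in $\cC(2\gamma)$, in agreement with $w_{\rm in}$. This continuation corresponds to a polynomial within $o(1)$ of the one in Step 1. We perturb the route in block $i$ so that it ends with this polynomial at the start of the lane.

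Now let a solution enter block $i$ outside $\cC(\gamma)$. By \eqref{out} and Lemmas \ref{lem:funnel} and \ref{lem:contr}, it reaches the start of the lane with relative error at most $\exp(-cq^{N+3})$. The field is $C\Lambda$-Lipschitz near the lane, so this error grows by at most $\exp(Cq^{N+2})$. The solution thus follows the lane to its end and, by \eqref{sdot}, reaches the entrance of block $i^+$ in time $O(q)$. By Step 3, it is again outside $\cC(\gamma)$ there.

\emph{Step 5: counting.} Let $i_*$ be the first block that a given solution enters outside $\cC(\gamma)$, or $q^N$ if there is none. If it is late in blocks $i<i'<i_*$, then Step 3 gives $i'<i^+$, so $j(i')<j(i)$. Hence at most $N+1$ blocks before $i_*$ are late, and each takes time at most $q$. By \eqref{P3}, the others take $O(q)$ in total.

Finally, the sequence $i_*,i_*^+,(i_*^+)^+,\dots$ reaches $q^N$ in at most $(N+1)q$ steps. By Step 4, each takes time $O(q)$.
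\end{proof}

We can now prove Theorem \ref{thm2}.

\begin{proof}
The function $1/\omega_p$ is integrable on $(0,\infty)$ exactly when $p>1$. By Theorem \ref{thm1}, only the even-order chain remains. Choose $N$ with $4n+N+3\le p(N+1)$.

For $k\in\Z$, use Lemma \ref{lem:lanes} with $q_k=q_0+|k|$, and run it with $\lambda=q_k^4$. Place these shells in order. Between consecutive shells, fade $w$ to $0$, change $\lambda$ over a unit width, and fade in the next law. For large $q_0$, the slope of $\log\lambda$ is at most $\epsilon_0$ in size.

Shell $k$ and its transitions take time $O(q_k^{-2})$. Hence $T\le C/q_0\le T_0$ for large $q_0$, and $T(x)\to0$ as $x\to0$. For large $|k|$ we have $|\log|x||\ge cq_k^{N+1}$ on shell $k$, so \eqref{gain} gives
\[|u|/|x|+|\nabla u|\le Cq_k^{4n+N+3}\le C(p+|\log|x||)^p .\]
Stability and uniqueness follow from \eqref{sdot}. Lemma \ref{lem:grad} and Proposition \ref{prop:bb} complete the proof.
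\end{proof}

\section{Conclusions and Future Work}\label{sec:con}
We showed that, among gauges, the scalar integral condition decides finite-time and fixed-time stabilizability with continuous settling time for controllable linear systems of odd order or with two independent inputs. We also showed that every controllable linear system admits a fixed-time stabilizer with gain $O((1+|\log|x||)^p)$ exactly when $p>1$. For single-input systems of even order, we do not determine the exact condition for general gauges. The controllers are existence constructions with large constants, and we make no claim about their behavior under noise or sampling. Simpler laws with comparable regularity would be of practical interest.

\end{document}
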